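# When does the sup-Wald test locate the change it detects? Sharp conditions with near-weak identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the date at which a robust sup-Wald statistic peaks in a linear model with endogenous regressors, changing coefficients and a common first stage. Whether this date is consistent depends on the product of the HAC bandwidth and the squared size of the change, scaled by instrument strength. For one small change, we derive the exact amount of variance heterogeneity that the peak tolerates. With stable instrument moments, it is a variance ratio of $1+1/|1-2\lambda^0|$, where $\lambda^0$ is the change fraction. Large changes are located under any variance path if the instrument moments are stable and there are at most three changes of a common order. Four changes can produce a peak where nothing changes, even with i.i.d. errors. With near-weak instruments, two are enough.

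## 1 Introduction

Applied studies of parameter instability often report both that a sup-Wald test rejects and the date at which the statistic peaks. With the homoskedastic variance formula, this date is the least-squares change point estimator, whose properties are well understood - Bai (1997), Bai and Perron (1998), Hall, Han and Boldea (2012). Macroeconomic applications usually call for a heteroskedasticity and autocorrelation consistent (HAC) variance, and the equivalence is then lost. Hansen (2001) cautions that the peak is known to be a good estimator only in the homoskedastic form.

Antoine, Boldea and Zaccaria (2024), henceforth ABZ, meet this problem in a model with one change, a common first stage and near-weak instruments. Their Theorem 4(ii) establishes consistency of the peak under homogeneous second moments in two cases: the only regressor is a scalar endogenous variable, or the endogenous coefficients do not change. They warn that consistency is not guaranteed otherwise. We ask *how much heterogeneity, and how many changes, the peak can tolerate*.

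The argument in ABZ assumes that the HAC matrices converge at every candidate date. A feasible HAC estimator uses residuals, and at a wrong date these contain part of the change. We show that the resulting contamination is governed by an index $\beta$, proportional to the bandwidth times the squared effective size of the change. We call changes *small* if $\beta<\infty$ and *large* if $\beta=\infty$. With near-weak instruments, a fixed change in an endogenous coefficient can be small in this sense.

*With one small change*, we obtain the largest variance ratio that guarantees consistency, for any number of regressors and allowing the instrument moments to shift at the change. Relative to homoskedasticity, this ratio always exceeds two. Above it, the peak can settle on a shift in variance. *With one large change*, contamination protects the peak against every variance path if and only if the second moments of the fitted regressors are proportional across the two regimes. Together, these results give consistency in all the homogeneous cases that ABZ leave open.

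*With several changes*, the same contamination can mislead. For large changes and stable instrument moments, the peak approaches a true change when there are at most three, and need not when there are four. When $\beta=0$, two changes can produce a spurious peak even though errors and instruments are i.i.d.

Some of the ingredients are known. Inflation of variance estimates by unmodelled changes is a familiar source of power loss - Vogelsang (1999), Kim and Perron (2009). Zhao, Jiang and Shao (2022) prove consistency of a self-normalized peak for one change between stationary regimes, and document power loss under several. Meng and Xie (2014) discuss how discarding noisy observations can improve least squares, which is the mechanism behind our variance bound. Baek (2018) studies reweighted least-squares dating, and Li (2026, Appendix C) gives a six-observation design in which a population scan criterion peaks at the wrong date. To our knowledge, the exact variance bounds, the proportionality condition and the boundary between three and four changes are new.

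Section 2 presents the model, and Section 3 derives the limit of the Wald statistic as a function of the candidate date. Sections 4 and 5 treat one and several changes, and Section 6 summarizes. All proofs are collected in the Appendix.

## 2 Framework and examples

Let $0=\lambda_0^0<\lambda_1^0<\dots<\lambda_{m+1}^0=1$. Regime $j$ consists of the dates with $t/T\in(\lambda_{j-1}^0,\lambda_j^0]$. In regime $j$,
$$
y_t=Z_{1t}'\theta_{z,j}^0+X_t'\theta_{x,j}^0+u_t,\qquad X_t'=Z_t'\Pi^0/r_T+v_t'. \tag{2.1}
$$
There are $p_1\ge0$ exogenous regressors $Z_{1t}=\Pi_z'Z_t$, $p_2\ge0$ endogenous regressors $X_t$, and $q$ instruments $Z_t$. Write $p=p_1+p_2$, $\theta_j^0=(\theta_{z,j}^{0\prime},\theta_{x,j}^{0\prime})'$ and $\Pi^a=[\Pi_z,\Pi^0]$. The reduced-form error is $e_t=u_t+v_t'\theta_{x,j}^0$. For $m=1$, this is the model of ABZ, and we write $\lambda^0=\lambda_1^0$.

Let $\hat\Pi$ be the full-sample OLS estimator of the first stage, and $\hat W_t=(Z_{1t}',Z_t'\hat\Pi)'$. A candidate $\lambda\in\Lambda_\epsilon=[\epsilon,1-\epsilon]$ splits the sample at $\lfloor T\lambda\rfloor$ into $I_1$ and $I_2$. Regressing $y_t$ on $\hat W_t$ over $I_i$ gives $\hat\theta_i$ and residuals $\hat e_t$. For a kernel $K$ and bandwidth $b_T$, let $K_{st}=K((s-t)/b_T)$ and
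$$
\hat A_i=T^{-1}\sum_{t\in I_i}\hat W_t\hat W_t',\qquad 
\hat H_i=T^{-1}\sum_{s,t\in I_i}K_{st}\,\hat W_s\hat e_s\hat e_t\hat W_t' .
$$
The Wald statistic and its peak are
$$
Wald_T(\lambda)=T(\hat\theta_2-\hat\theta_1)'\Big[\sum_{i=1}^2\hat A_i^{-1}\hat H_i\hat A_i^{-1}\Big]^{-1}(\hat\theta_2-\hat\theta_1),\qquad 
\hat\lambda^W\in\arg\max_{\lambda\in\Lambda_\epsilon}Wald_T(\lambda).
$$
The matrix $\hat H_i$ is the kernel version of the estimator used in the simulations of Boldea, Cornea-Madeira and Hall (2019).

We call $\hat\lambda^W$ *consistent* if its distance to $\{\lambda_1^0,\dots,\lambda_m^0\}$ tends to zero in probability. We say that it *misdates* if this distance exceeds some $\eta>0$ with probability tending to one.

With $R_T=\operatorname{diag}(I_{p_1},r_TI_{p_2})$, the effective size $d_T$ of the changes and the index $\beta_T$ are defined by
$$
R_T^{-1}(\theta_{j+1}^0-\theta_j^0)=d_T\delta_{j,T},\qquad \delta_{j,T}\to\delta_j\ne0,\qquad \beta_T=b_Td_T^2\int K. \tag{2.2}
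$$

**A change in the intercept.** If an exogenous coefficient changes by a fixed amount, then $d_T=1$ and $\beta_T\to\infty$, whatever the instrument strength. The same holds for any fixed change with strong instruments.

**A change in the Phillips curve slope.** If only endogenous coefficients change, then $d_T=1/r_T$. With $b_T\propto T^{1/3}$, we have $\beta_T\to0$ as soon as $r_T/T^{1/6}\to\infty$. Such a change also alters the variance of $e_t$, even when $(u_t,v_t)$ is i.i.d.

## 3 The Wald statistic under the alternative

For symmetric matrices, $A\le B$ and $A<B$ mean that $B-A$ is positive semidefinite and positive definite, respectively. The following four assumptions are maintained throughout.

**Assumption 1** (Changes and identification strength). All change fractions lie in $(\epsilon,1-\epsilon)$, $\Pi^a$ has rank $p$, and $1\le r_T=o(\sqrt T)$. The $\theta_j^0$ may depend on $T$, are bounded, and satisfy (2.2) with $d_T=O(1)$ and $Td_T^2\to\infty$.

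**Assumption 2** (Dependence). Let $U_t=Z_tZ_t'-E(Z_tZ_t')$. The entries of $Z_tu_t$, $Z_tv_t'$ and $U_t$ have mean zero. Their joint cumulants of orders two and four are bounded in absolute value, uniformly in $t$ and $T$, by summable functions of the lags.

**Assumption 3** (Second moments).

(i) $E(Z_tZ_t')=Q(t/T)$, where $Q$ is piecewise continuous with eigenvalues bounded away from zero and infinity.

(ii) Let $\zeta_t$ stack $Z_te_t$ and $\operatorname{vec}U_t$. For each lag $l$, $T^{-1}\sum_{t\le Tr}E(\zeta_t\zeta_{t+l}')\to\int_0^r\Gamma_l$ uniformly in $r$.

(iii) The local long-run variance of $Z_te_t+U_tc$,
$$
S(r,c)=[I_q,\;c'\otimes I_q]\Big(\sum_l\Gamma_l(r)\Big)[I_q,\;c'\otimes I_q]',
$$
has eigenvalues bounded away from zero, uniformly in $r$ and $c\in\mathbb R^q$.

**Assumption 4** (Kernel and bandwidth). $K$ is even, continuous, positive semidefinite and zero outside $[-1,1]$, with $K(0)=1$ and $\int K>0$. The bandwidth is nonrandom, $b_T\to\infty$, $b_T=o(\sqrt T)$, and $\beta_T\to\beta\in[0,\infty]$.

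Assumption 2 is a cumulant condition of the type used by Andrews (1991). Assumption 3 permits time-varying moments, and its part (iii) rules out long-run collinearity between $Z_te_t$ and $U_t$. Assumption 4 covers the Bartlett and Parzen kernels.

Define
$$
a(r)=\Pi^{a\prime}Q(r)\Pi^a,\qquad h(r)=\Pi^{a\prime}S(r,0)\Pi^a,\qquad \mu(r)=\sum_j\delta_j1[r>\lambda_j^0].
$$
These are the paths of the regressor moments, the score variance and the coefficients. Let $\int_1$ and $\int_2$ denote integrals over $[0,\lambda]$ and $(\lambda,1]$, and set
$$
A_i(\lambda)=\int_ia,\qquad H_i(\lambda)=\int_ih,\qquad \bar\mu_i=A_i^{-1}\int_ia\mu,\qquad \Delta(\lambda)=\bar\mu_2-\bar\mu_1,
$$
$$
V(\lambda)=\sum_iA_i^{-1}H_iA_i^{-1},\qquad 
M(\lambda)=\sum_iA_i^{-1}\Big[\int_ia(\mu-\bar\mu_i)(\mu-\bar\mu_i)'a\Big]A_i^{-1}.
$$

**Theorem 1** (Limit of the Wald statistic). *Let $w_T(\lambda)=Wald_T(\lambda)/(Td_T^2)$.*

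*(i) If $\beta<\infty$, then $w_T\overset{p}{\to}w_\beta=\Delta'(V+\beta M)^{-1}\Delta$, uniformly on $\Lambda_\epsilon$.*

*(ii) If $\beta=\infty$, then $\beta_Tw_T\overset{p}{\to}\Delta'M^{-1}\Delta$, uniformly on closed subsets of $\Lambda_\epsilon$ on which $M$ is nonsingular.*

*(iii) If $m=1$, then $w_T(\lambda^0)\overset{p}{\to}w_0(\lambda^0)>0$ for every $\beta\in[0,\infty]$.*

The matrix $V$ is the usual sandwich variance. The matrix $M$ measures the variation in the coefficients that remains inside the two subsamples, which the HAC estimator mistakes for persistent noise.

## 4 Wald dating with one change point

Throughout this section $m=1$, $\delta=\delta_1$, $A_i^0=A_i(\lambda^0)$ and $A=A_1^0+A_2^0$.

**Assumption 5** (Instrument moments constant within regimes). $a(r)=a_i$ on regime $i=1,2$.

### 4.1 Small changes

Fix positive definite benchmarks $\Sigma_1,\Sigma_2$. We say that $h$ has *ratio at most $\kappa$* on regime $i$ if $\sigma\Sigma_i\le h(r)\le\kappa\sigma\Sigma_i$ throughout that regime, for some scalar $\sigma>0$. Let $\tau_i=A^{-1}A_i^0$ and $\|\phi\|_i^2=\phi'\Sigma_i\phi$, and define
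$$
L_i=\max_{\|\phi\|_i=1}\big\{2\|(I-\tau_i)\phi\|_i+\|(I-2\tau_i)\phi\|_i\big\},\qquad 
\kappa_i^*=\frac{L_i+1}{L_i-1}.
$$
The triangle inequality gives $L_i\ge1$, so $\kappa_i^*\in(1,\infty]$.

**Theorem 2** (Sharp bound on the variance ratio). *Let $\beta<\infty$, and let Assumption 5 hold in parts (i)-(iii).*

*(i) If $h$ has ratio at most $\kappa_i^*$ on each regime $i$, then $\hat\lambda^W$ is consistent.*

*(ii) Let $\kappa>\kappa_i^*$. There is a model with the same $a_1,a_2,\lambda^0,\beta$ in which $h$ has ratio at most $\kappa$ on regime $i$, is constant on the other regime, and $\hat\lambda^W$ misdates.*

*(iii) If $\Sigma_i=a_i$, then $\kappa_i^*>2$. If $a_1=a_2$, then for any benchmark, $\kappa_i^*=\infty$ for a regime of length at least $1/2$, and otherwise*
$$
\kappa_i^*=1+\frac1{|1-2\lambda^0|}.
$$

*(iv) Without Assumption 5, for every $p\ge2$ and $\kappa>1$ there is a model with $h(r)\in\{a(r),\kappa a(r)\}$ in which $\hat\lambda^W$ misdates.*

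Only variation *within* a regime matters, so the variance may jump by any amount at the change itself. With martingale difference errors, parts (i) and (iii) give consistency whenever the conditional variance of $e_t$ stays within a factor of two in each regime. Part (iv) shows that no such margin survives if the instrument moments can also vary freely within a regime.

With stable instrument moments, we can say exactly how wrong the peak can be. By symmetry, take $\lambda^0<1/2$.

**Corollary 1** (Worst-case dating error). *Let $\beta<\infty$, let $a$ be constant, and let $h$ have ratio at most $\kappa>\kappa_1^*$ on the first regime. Put*
$$
\underline\lambda=\frac{\lambda^0}{(\kappa-1)(1-2\lambda^0)} .
$$
*Then the distance from $\hat\lambda^W$ to $[\underline\lambda,\lambda^0]$ tends to zero in probability. Conversely, let $\beta=0$ and $\lambda^*\in(\underline\lambda,\lambda^0)\cap\Lambda_\epsilon$. If $h=\Sigma_1$ on $[0,\lambda^*]$ and $h=\kappa\Sigma_1$ on $(\lambda^*,\lambda^0]$, then $\hat\lambda^W\overset{p}{\to}\lambda^*$ for every $\delta$.*

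For example, let $\lambda^0=1/4$ and let the error standard deviation double at any admissible date between $1/6$ and $1/4$. The peak then estimates the date of the variance shift. The statistic gains more from removing the noisy observations from the short subsample than it loses from misclassifying them.

### 4.2 Large changes

**Theorem 3** (Large changes and proportional moments). *Let $\beta=\infty$ and let Assumption 5 hold.*

*(i) If $a_2$ is a scalar multiple of $a_1$, then $\hat\lambda^W$ is consistent for every $\delta$ and $h$.*

*(ii) Otherwise, there is a model with the same $a_1,a_2,\lambda^0,d_T,b_T$ in which $\hat\lambda^W$ misdates.*

*(iii) The condition of Theorem 2(i) remains sufficient for consistency if $d_T\to0$, or if $S(r,c)\ge S(r,0)$ for all $r,c$.*

In part (i), contamination inflates the variance in the direction of the estimated change, so the statistic is of smaller order at every wrong date. In part (ii), some contrast escapes the contamination. The last condition in part (iii) holds when the instruments are strictly exogenous.

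Under the homogeneity assumed by ABZ, $a$ is constant and $h$ is constant within each regime. Theorem 2(i), with $\Sigma_i$ equal to the value of $h$ on regime $i$, and Theorem 3(i) then give the following.

**Corollary 2** (Homogeneous second moments). *If $a$ is constant and $h$ is constant within each regime, then $\hat\lambda^W$ is consistent for all $p_1,p_2$, all $\delta$ and all $\beta\in[0,\infty]$.*

## 5 Extension to multiple changes

Sequential procedures begin by fitting one change to data that may contain several. The least-squares date then converges to one of the true changes - Chong (1995), Bai (1997). We now ask whether the Wald peak does the same. In Sections 5.1 and 5.2, $Q(r)$ is constant.

### 5.1 Three changes versus four

**Theorem 4** (Number of changes).

*(i) Let $m\le3$. Then $\hat\lambda^W$ is consistent in each of the following cases:*

- *(a) $\beta=\infty$, $h$ is arbitrary, and $[\delta_{1,T},\dots,\delta_{m,T}]$ has the same rank as its limit;*
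- *(b) $\beta<\infty$ and $h$ is constant.*

*(ii) For every $\beta\in(0,\infty]$, there is a model with $m=4$, $p=1$ and i.i.d. errors in which $\hat\lambda^W$ misdates.*

The rank condition says that the changes are of a common order in all directions. It holds automatically if $p=1$, or if the $\delta_{j,T}$ do not depend on $T$.

The example in part (ii) consists of two temporary episodes. The coefficient is one unit above its usual value on $(0.20,0.25]$ and one unit below it on $(0.75,0.80]$. For $\beta=\infty$, the limit in Theorem 1(ii) is at most $6/61$ at the four changes and equals $1/9$ at $\lambda=1/2$. The peak converges to $1/2$, a quarter of the sample away from the nearest change.

### 5.2 Near-weak identification

**Theorem 5** (Sharp bound with regime-specific variances). *Let $\beta=0$, and let $h=h_j$ on regime $j$.*

*(i) For any $m$, $\hat\lambda^W$ is consistent if, for each $j=2,\dots,m$, we have $h_l\le\kappa_jh_j$ for all $l$, with*
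$$
\kappa_j<\bar\kappa_j=1+\frac{1}{2\sqrt{\lambda_{j-1}^0(1-\lambda_j^0)}} .
$$
*In particular, $\kappa_j=2$ always suffices.*

*(ii) Let $m=2$, $p=1$ and $h_1=h_3=\kappa h_2$ with $\kappa>\bar\kappa_2$. For every $\lambda^*\in(\lambda_1^0,\lambda_2^0)$, there are $\delta_1,\delta_2$ such that $\hat\lambda^W\overset{p}{\to}\lambda^*$.*

The changes themselves can generate the heterogeneity in part (ii). Let $y_t=X_t\theta_j^0+u_t$ and $X_t=Z_t/r_T+v_t$. Let $(Z_t,u_t,v_t)$ be i.i.d. normal with zero means and unit variances, with $Z_t$ independent of the errors and $\operatorname{corr}(u_t,v_t)=\rho\in(-1,1)$. Suppose that the coefficient takes the values $-\rho-D$, $-\rho$ and $-\rho+D$ on the three thirds of the sample. Then $h_2=1-\rho^2$ and $h_1=h_3=1-\rho^2+D^2$, and the proof of Theorem 5 shows that
$$
b_T/r_T^2\to0\quad\text{and}\quad D^2>\tfrac32(1-\rho^2)\qquad\Longrightarrow\qquad\hat\lambda^W\overset{p}{\to}\tfrac12 . \tag{5.1}
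$$
No feature of the data changes at $1/2$. With $r_T=1$, the same model is dated consistently by Theorem 4(i). The failure is therefore caused by instrument weakness, although the coefficients remain consistently estimable.

### 5.3 Dating with the 2SLS criterion

ABZ estimate the date by minimizing the second-stage sum of squared residuals. That estimator is consistent in every counterexample of this paper.

**Corollary 3** (The 2SLS date). *The minimizer of the second-stage sum of squared residuals over $\Lambda_\epsilon$ is consistent if $m=1$, or if $a$ is constant and $m$ is arbitrary.*

## 6 Conclusion

We have given sharp conditions for the peak of a robust sup-Wald statistic to estimate a change point. For stable instrument moments and changes of a common order, they are as follows.

| Changes | $\beta=0$ | $\beta=\infty$ |
|---|---|---|
| One | Consistent up to a within-regime variance ratio of $1+1/\lvert1-2\lambda^0\rvert$ | Always consistent |
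| Two or three | Consistent if regime-specific variances are within a factor of two; can fail with i.i.d. errors | Always consistent |
| Four or more | Consistent under the same factor-of-two condition | Can fail with i.i.d. errors |

The results support using the robust statistic to test and the 2SLS criterion to date. They are asymptotic, and concern nonrandom bandwidths and residuals computed on each side of the candidate date. Data-driven bandwidths react to the changes themselves and would need a separate analysis.

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817-858.

Antoine, B., O. Boldea and N. Zaccaria (2024). Efficient two-sample instrumental variable estimators with change points and near-weak identification. arXiv:2406.17056.

Baek, Y. (2018). Estimation of a structural break point in linear regression models. arXiv:1811.03720.

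Bai, J. (1997). Estimating multiple breaks one at a time. *Econometric Theory* 13, 315-352.

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47-78.

Boldea, O., A. Cornea-Madeira and A. R. Hall (2019). Bootstrapping structural change tests. *Journal of Econometrics* 213, 359-397.

Chong, T. T.-L. (1995). Partial parameter consistency in a misspecified structural change model. *Economics Letters* 49, 351-357.

Hall, A. R., S. Han and O. Boldea (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. *Journal of Econometrics* 170, 281-302.

Hansen, B. E. (2001). The new econometrics of structural change: dating breaks in U.S. labor productivity. *Journal of Economic Perspectives* 15(4), 117-128.

Kim, D. and P. Perron (2009). Assessing the relative power of structural break tests using a framework based on the approximate Bahadur slope. *Journal of Econometrics* 149, 26-51.

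Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462.

Meng, X.-L. and X. Xie (2014). I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? *Econometric Reviews* 33, 218-250.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35, 299-314.

Vogelsang, T. J. (1999). Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. *Journal of Econometrics* 88, 283-299.

Zhao, Z., F. Jiang and X. Shao (2022). Segmenting time series via self-normalisation. *Journal of the Royal Statistical Society, Series B* 84, 1699-1725.

## Appendix: Proof of theoretical results

**• Additional notation.** The Wald statistic is unchanged if $\hat W_t$ is replaced by $R_T\hat W_t=\hat P'Z_t$, where $\hat P=[\Pi_z,r_T\hat\Pi]$. We make this replacement in $\hat A_i$ and $\hat H_i$. Let $\hat\vartheta_i=R_T^{-1}\hat\theta_i$, and let $\vartheta_t=R_T^{-1}\theta_j^0$ on regime $j$. Then $y_t=Z_t'\Pi^a\vartheta_t+e_t$ and
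$$
w_T=\hat\Delta'\hat V^{-1}\hat\Delta,\qquad \hat\Delta=(\hat\vartheta_2-\hat\vartheta_1)/d_T,\qquad \hat V=\sum_i\hat A_i^{-1}\hat H_i\hat A_i^{-1}.
$$
Write $Q_t=Q(t/T)$ and $\mu_t=\sum_j\delta_{j,T}1[t/T>\lambda_j^0]$, so that $\vartheta_t=\vartheta_1+d_T\mu_t$. For $t\in I_i$, put
$$
c_t=\Pi^a\vartheta_t-\hat P\hat\vartheta_i,\qquad \ell_t=\hat A_i^{-1}\hat P'Q_tc_t .
$$
A *block* is the intersection of a subsample with a regime. The vector $c_t$ is constant on blocks, and $c(r)$ denotes its value in rescaled time. Stochastic orders are uniform in $\lambda\in\Lambda_\epsilon$ and $t$. The symbols $C$ and $\underline c$ denote positive constants.

**Lemma A.1.** *Let $\tilde\mu_i=(\sum_{I_i}\hat P'Q_t\hat P)^{-1}\sum_{I_i}\hat P'Q_t\hat P\mu_t$. Then*
$$
\hat\vartheta_i=\vartheta_1+d_T\tilde\mu_i+O_P(T^{-1/2}),\qquad c_t=d_T\hat P(\mu_t-\tilde\mu_i)+O_P(T^{-1/2}). \tag{A.1}
$$
*Moreover, $\hat\Delta=\Delta+o_P(1)$ and*
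$$
\hat V=\tilde V+\beta_T\tilde M+o_P(1), \tag{A.2}
$$
*where*
$$
\tilde V=\sum_iA_i^{-1}\Pi^{a\prime}\Big[\int_iS(r,c(r))\,dr\Big]\Pi^aA_i^{-1},\qquad 
\tilde M=\frac1{T\beta_T}\sum_i\sum_{s,t\in I_i}K_{st}\ell_s\ell_t' .
$$
*These matrices satisfy $\tilde V\ge\underline cI$, $\tilde V=O_P(1)$, $\tilde M\ge0$ and $\tilde M=M+o_P(1)$.*

*Proof.* **Step 1.** Let $\xi_t,\xi_t^*$ be entries of $\zeta_t$ or $Z_tv_t'$. Expand moments in cumulants and apply Cauchy-Schwarz at each fixed set of lags. By Assumption 2, for nonrandom weights,
$$
E\Big(\sum_t\alpha_t\xi_t\Big)^4\le C\Big(\sum_t\alpha_t^2\Big)^2,\qquad 
\operatorname{Var}\Big(\sum_{s,t}\alpha_{st}\xi_s\xi_t^*\Big)\le C\sum_{s,t}\alpha_{st}^2 .
$$
We use two maximal inequalities for a sequence $Y_0=0,Y_1,\dots,Y_T$ (Móricz, 1976):

- if $E|Y_k-Y_l|^4\le(N|k-l|)^2$ for all $k,l$, then $E\max_kY_k^4\le C(NT)^2$;
- if $E|Y_k-Y_l|^2\le N|k-l|$ for all $k,l$, then $E\max_kY_k^2\le CNT\log^2T$.

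Let $B,B'$ be blocks of the same subsample, and let $q_s$ be an entry of $Q_s$. Moving the split from $k$ to $l$ alters at most $Cb_T|k-l|$ of the bounded weights $K_{st}1[s\in B,t\in B']$. The weights $1[t\in B']\sum_{s\in B}K_{st}q_s$ are $O(b_T)$, so their squared changes sum to at most $Cb_T^2|k-l|$. Each sum below vanishes when its subsample is empty. Therefore
$$
\sum_{t\in B}\xi_t=O_P(T^{1/2}),\qquad 
\sum_{s\in B,\,t\in B'}K_{st}q_s\xi_t=O_P(b_TT^{1/2}),
$$
$$
\sum_{s\in B,\,t\in B'}K_{st}\{\xi_s\xi_t^*-E(\xi_s\xi_t^*)\}=O_P\big((b_TT)^{1/2}\log T\big).
$$
The last two sums are $o_P(T)$.

**Step 2.** By Step 1, $\hat\Pi-\Pi^0/r_T=O_P(T^{-1/2})$. Hence $\hat P\overset{p}{\to}\Pi^a$ and $\hat A_i=A_i+o_P(1)$. On regime $j$,
$$
(\hat P-\Pi^a)\vartheta_t=(\hat\Pi-\Pi^0/r_T)\theta_{x,j}^0=O_P(T^{-1/2}).
$$
It follows that
$$
\hat\vartheta_i=\vartheta_1+d_T\hat A_i^{-1}T^{-1}\sum_{I_i}\hat P'Z_tZ_t'\hat P\mu_t+O_P(T^{-1/2}).
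$$
Replacing $Z_tZ_t'$ by $Q_t$, here and in $\hat A_i$, costs $O_P(T^{-1/2})$. This gives (A.1). Since $\tilde\mu_i=\bar\mu_i+o_P(1)$ and $Td_T^2\to\infty$, we also get $\hat\Delta=\Delta+o_P(1)$.

**Step 3.** Write $Z_t\hat e_t=(Z_te_t+U_tc_t)+Q_tc_t$, where $c_t=O_P(1)$. By Step 1, the cross products of the two terms contribute $o_P(1)$ to $\hat H_i$.

By Assumption 3(ii) and dominated convergence over lags, $T^{-1}\sum_{s\in B,t\in B'}K_{st}E(\zeta_s\zeta_t')$ tends uniformly to the integral of $\sum_l\Gamma_l$ over the block if $B=B'$, and to zero otherwise. Together with Step 1, this shows that the first term contributes $\tilde V+o_P(1)$ to $\hat V$. The second contributes exactly $\beta_T\tilde M$, which proves (A.2).

The bounds on $\tilde V$ follow from Assumptions 2 and 3, and $\tilde M\ge0$ because $K$ is positive semidefinite. Finally, (A.1) gives
$$
\ell_t/d_T=A_i^{-1}a(t/T)\{\mu(t/T)-\bar\mu_i\}+o_P(1).
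$$
The leading term is piecewise continuous, $b_T/T\to0$, and $b_T^{-1}\sum_lK(l/b_T)\to\int K$. Hence $\tilde M=M+o_P(1)$. □

**• Proof of Theorem 1.** If $\beta<\infty$, then $d_T\to0$, so $c_t=o_P(1)$ and $\tilde V=V+o_P(1)$. This proves (i). If $\beta=\infty$, then $\hat V/\beta_T=M+o_P(1)$, which proves (ii). If $m=1$ and $\lambda=\lambda^0$, then $\mu_t=\tilde\mu_i$ on $I_i$, so $c_t=O_P(T^{-1/2})$. Hence $\beta_T\tilde M=O_P(b_T/T)$ and $\hat V\overset{p}{\to}V(\lambda^0)$, which proves (iii). ■

**• Models used in the counterexamples.** Any positive definite step functions $a,h$ arise from a model satisfying our assumptions. Take $q=p$, $\Pi^a=I$, $r_T=1$ and $\delta_{j,T}=\delta_j$. On each step, diagonalize simultaneously: $a=\sum_{l=1}^p\nu_l\nu_l'$ and $h=\sum_ls_l\nu_l\nu_l'$. Independently over $t$, draw $l$ uniformly and set $Z_t=\sqrt p\,\nu_l$ and $e_t=\pm\sqrt{s_l}$, with an independent fair sign. Let $v_t$ be independent Gaussian noise, and set $u_t=e_t-v_t'\theta_{x,j}^0$.

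In these models,
$$
S(r,c)=h(r)+\operatorname{Var}(Z_tZ_t'c), \tag{A.3}
$$
and the last term is unchanged when $h$ is multiplied by a scalar. Since $q=p$, the Wald statistic equals that from regressing $y_t$ on $Z_t$, so we may take $\hat P=I$.

**Lemma A.2.** *Let $m=1$. For $\lambda\le\lambda^0$, put $G(\lambda)=A_2(\lambda)V(\lambda)A_2(\lambda)$.*

*(i) If $G(\lambda)>G(\lambda^0)$, then $w_\beta(\lambda)<w_\beta(\lambda^0)$ for all $\delta$ and all $\beta<\infty$.*

*(ii) Suppose $g'G(\lambda)g<g'G(\lambda^0)g$ for some $g$ and some $\lambda\in[\epsilon,\lambda^0)$. Then for any $\beta<\infty$, $\hat\lambda^W$ misdates for a suitable $\delta$, once $h$ is multiplied by a large enough scalar.*

*(iii) With $\phi_\lambda=A_1(\lambda)^{-1}Ag$ and $H=\int_0^1h$,*
$$
g'G(\lambda)g=g'Hg+\phi_\lambda'H_1(\lambda)(\phi_\lambda-2g). \tag{A.4}
$$

*(iv) Under Assumption 5, let $\phi=\phi_{\lambda^0}$, and let $\bar h$ and $\tilde h$ be the averages of $h$ over $[0,\lambda]$ and $(\lambda,\lambda^0]$. Then*
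$$
\frac{g'\{G(\lambda)-G(\lambda^0)\}g}{\lambda^0-\lambda}=\frac{\lambda^0}{\lambda}\,\phi'\bar h\phi+\phi'(\bar h-\tilde h)(I-2\tau_1)\phi. \tag{A.5}
$$

*Proof.* For $\lambda\le\lambda^0$ we have $\Delta(\lambda)=A_2(\lambda)^{-1}A_2^0\delta$, so
$$
w_0(\lambda)=\delta'A_2^0G(\lambda)^{-1}A_2^0\delta .
$$
Also $w_\beta\le w_0$, with equality at $\lambda^0$ because $M(\lambda^0)=0$. This gives (i).

For (ii), choose $\delta$ with $A_2^0\delta=G(\lambda^0)g$. Then
$$
w_0(\lambda)\ge2g'G(\lambda^0)g-g'G(\lambda)g>g'G(\lambda^0)g=w_0(\lambda^0).
$$
Multiplying $h$ by $\sigma$ turns $w_\beta$ into $\sigma^{-1}w_{\beta/\sigma}$, so the inequality persists for large $\sigma$. Theorem 1(i) and continuity then imply misdating.

For (iii), note that $A_1^{-1}A_2g=\phi_\lambda-g$, and expand
$$
g'Gg=(\phi_\lambda-g)'H_1(\phi_\lambda-g)+g'(H-H_1)g .
$$
For (iv), substitute in (A.4) the identities $g=\tau_1\phi$, $\phi_\lambda=(\lambda^0/\lambda)\phi$, $H_1(\lambda)=\lambda\bar h$ and $H_1(\lambda^0)=\lambda\bar h+(\lambda^0-\lambda)\tilde h$. □

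In the next three proofs, candidates $\lambda>\lambda^0$ are handled by reversing time.

**• Proof of Theorem 2.**

*Part (i).* Normalize $\sigma=1$ and $\|\phi\|_1=1$. A matrix lies between $\Sigma_1$ and $\kappa\Sigma_1$ if and only if it equals $\frac{\kappa+1}2\Sigma_1+\frac{\kappa-1}2\Xi$ for some $-\Sigma_1\le\Xi\le\Sigma_1$. For such $\Xi$ and any $x$, $|\phi'\Xi x|\le\|x\|_1$. The right side of (A.5) equals
$$
\Big(\frac{\lambda^0}\lambda-1\Big)\phi'\bar h\phi+\Big[2\phi'\bar h(I-\tau_1)\phi-\phi'\tilde h(I-2\tau_1)\phi\Big].
$$
The first term is positive. The bracket is at least
$$
\frac{\kappa+1}2-\frac{\kappa-1}2L_1, \tag{A.6}
$$
which is nonnegative if and only if $\kappa\le\kappa_1^*$. By Lemma A.2(i), $\lambda^0$ is the unique maximizer of the continuous function $w_\beta$. Theorem 1(i) gives consistency.

*Part (ii).* The bound $|\phi'\Xi x|\le\|x\|_1$ is attained with either sign. Indeed, in coordinates where $\Sigma_1=I$, take plus or minus a symmetric orthogonal matrix mapping $x/\|x\|$ to $\phi$. Thus, for a maximizer $\phi$ in the definition of $L_1$, we can choose $\bar h$ and $\tilde h$ so that the bracket equals (A.6), which is now negative. For $\lambda$ close to $\lambda^0$, (A.5) is then negative. Set $h=\bar h$ on $[0,\lambda]$ and $h=\tilde h$ on $(\lambda,\lambda^0]$, and apply Lemma A.2(ii).

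*Part (iii).* If $\Sigma_i=a_i$, then $\tau_i$ is self-adjoint for $\|\cdot\|_i$ with eigenvalues in $(0,1)$. Hence $L_i<3$ and $\kappa_i^*>2$. If $a_1=a_2$ and regime $i$ has length $l$, then $\tau_i=lI$ and $L_i=2(1-l)+|1-2l|$. This equals $1$ for $l\ge1/2$, and $3-4l$ otherwise.

*Part (iv).* Put $\lambda=\lambda^0-\eta$. Let $(a,h)$ equal $(I,I)$ on $[0,\lambda]$, $(a_*,\kappa a_*)$ on $(\lambda,\lambda^0]$, and $(a_2,a_2)$ afterwards, where $a_2$ is not a multiple of $I$. Take $g$ that is not an eigenvector of $a_2$, and let $\phi_*=g+\frac{1-\lambda^0}{\lambda^0}a_2g$. Then $\phi_\lambda=(I+\eta a_*/\lambda)\phi_{\lambda^0}$ and $\phi_{\lambda^0}=\phi_*+O(\eta)$. By (A.4),
$$
g'\{G(\lambda)-G(\lambda^0)\}g=\eta\,\phi_*'a_*\{(2-\kappa)\phi_*+2(\kappa-1)g\}+O(\eta^2).
$$
The two vectors on either side of $a_*$ are linearly independent, so some $a_*>0$ makes their product negative. Take $\eta$ small and apply Lemma A.2(ii). ■

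**• Proof of Corollary 1.** Candidates above $\lambda^0$ are excluded because $\kappa_2^*=\infty$. Since $\tau_1=\lambda^0I$ and $\tilde h\le\kappa\bar h$, the right side of (A.5) is at least
$$
\{\lambda^0/\lambda-(\kappa-1)(1-2\lambda^0)\}\,\phi'\bar h\phi ,
$$
with equality if $\tilde h=\kappa\bar h$. This is positive for $\lambda<\underline\lambda$, which proves the first claim.

For the converse, (A.4) gives $G(\lambda)=H+F(\lambda)\Sigma_1$. On $[\epsilon,\lambda^*]$, $F(\lambda)=1/\lambda-2$ is strictly decreasing. On $[\lambda^*,\lambda^0]$,
$$
F(\lambda)=(1-2\lambda)\{\kappa\lambda-(\kappa-1)\lambda^*\}/\lambda^2
$$
is strictly concave in $1/\lambda$. The equality case above gives $F(\lambda^*)<F(\lambda^0)$. Hence $\lambda^*$ is the unique maximizer of $w_0$. ■

**• Proof of Theorem 3.**

*Part (i).* For $\lambda<\lambda^0$, the interval $(\lambda,\lambda^0]$ contributes $(\lambda^0-\lambda)A_2^{-1}a_1\Delta\Delta'a_1A_2^{-1}$ to $M$. Here $A_2^{-1}a_1$ is a multiple of $I$ bounded away from zero. So $M\ge\underline c\,|\lambda-\lambda^0|\Delta\Delta'$.

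Fix $N>0$. Since $\tilde M\ge0$ and eventually $\beta_T\ge N$, (A.2) gives $\hat V\ge\frac12\underline cI+NM$ for all $\lambda$, with probability tending to one. Therefore, on $|\lambda-\lambda^0|\ge\eta$,
$$
w_T(\lambda)\le(\underline cN\eta)^{-1}+o_P(1).
$$
As $N$ is arbitrary, Theorem 1(iii) gives consistency.

*Part (iii).* Under either condition, $\tilde V\ge V+o_P(1)$, so $w_T\le w_0+o_P(1)$. By the proof of Theorem 2(i), $w_0$ is uniquely maximized at $\lambda^0$. Apply Theorem 1(iii).

*Part (ii).* Fix $\lambda\in(\epsilon,\lambda^0)$, and take a unit vector $g$ that is not an eigenvector of $a_1^{-1}a_2$. Then $a_1g$ and $a_2g$ are linearly independent. The map $\delta\mapsto\Delta=\Delta(\lambda)$ is invertible, so we can choose $\delta$ with $g'a_1\Delta=0$ and $g'a_2\Delta\ne0$. The definition of $\Delta$ gives
$$
(1-\lambda^0)a_2(\delta-\Delta)=(\lambda^0-\lambda)a_1\Delta .
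$$
Consequently,
$$
g'a(r)\{\mu(r)-\bar\mu_2\}=0\ \text{ for all }r>\lambda,\qquad g'A_2^0\delta\ne0. \tag{A.7}
$$

The vectors $\phi=g+\frac{1-\lambda^0}{\lambda^0}a_1^{-1}a_2g$ and $\phi-2g$ are linearly independent. Choose $\tilde h>0$ with $\phi'\tilde h(\phi-2g)>0$, and then $\bar h>0$ small enough to make (A.5) negative. Let $h$ equal $\bar h$ on $[0,\lambda]$, $\tilde h$ on $(\lambda,\lambda^0]$, and $I+N(I-gg')$ afterwards. The numbers $g'G(\cdot)g$ do not depend on $N$. As $N\to\infty$, $w_0(\lambda^0)$ tends to $(g'A_2^0\delta)^2/g'G(\lambda^0)g$. We can therefore fix $N$ with
$$
w_0(\lambda^0)<(g'A_2^0\delta)^2/g'G(\lambda)g. \tag{A.8}
$$

Now use the model constructed above with variance path $\sigma h$, and put $x=\hat A_2g$. Since $\hat P=I$ and $a$ is a step function, $\tilde\mu_i=\bar\mu_i+O(1/T)$. By (A.1) and (A.7), $x'\ell_t=O_P(T^{-1/2})$ in both subsamples. Hence $\beta_Tx'\tilde Mx=O_P(b_T/T)$. By (A.2) and (A.3),
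$$
w_T(\lambda)\ge\frac{(x'\hat\Delta)^2}{x'\hat Vx}\ge\frac{(g'A_2^0\delta)^2}{\sigma g'G(\lambda)g+C}+o_P(1),
$$
where $C$ does not depend on $\sigma$. As in part (iii), $w_T\le w_0/\sigma+o_P(1)$ uniformly. For large $\sigma$, (A.8) implies that $w_T(\lambda)$ exceeds the supremum of $w_T$ over a fixed neighbourhood of $\lambda^0$, with probability tending to one. ■

The proof of Theorem 4 rests on a property of the population Welch statistic.

**Lemma A.3.** *Let $m\le3$, and let $f$ be a nonconstant scalar function that is constant on each regime. Let $\bar f_i$ and $s_i^2$ be its means and variances on the two sides of $\lambda$. For $\sigma^2\ge0$, put*
$$
\psi(\lambda)=\frac{(\bar f_1-\bar f_2)^2}{(s_1^2+\sigma^2)/\lambda+(s_2^2+\sigma^2)/(1-\lambda)}\in[0,\infty].
$$
*If $\lambda^*$ is not a change fraction and $\psi(\lambda^*)>0$, then $\psi(\lambda^*)<\max_j\psi(\lambda_j^0)$.*

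*Proof.* The denominator can vanish only at a change fraction, and the numerator is then positive. Subtract a constant so that $f=0$ on the regime containing $\lambda^*$. On this regime, the quantities
$$
\alpha=\int_1f,\qquad \gamma=-\int_2f,\qquad F_i=\int_if^2
$$
do not depend on $\lambda$. With $z=\lambda/(1-\lambda)$, we have $\psi=(\alpha+\gamma z)^2/N(z)$, where
$$
N(z)=F_1-\alpha^2(1+1/z)+\sigma^2z+z^2\{F_2-\gamma^2(1+z)\}.
$$
There are at most four regimes. After reversing time if necessary, $\lambda^*$ therefore lies in the first regime, or in the second regime with $m\ge2$.

*Case (a): $f=0$ on $[0,\lambda^*]$.* Then $\alpha=F_1=0$ and $\gamma\ne0$, so
$$
\psi=\gamma^2/\{F_2-\gamma^2(1+z)+\sigma^2/z\}.
$$
This increases strictly up to the next change fraction.

*Case (b): $\lambda^*$ is in the second regime and $f\ne0$ on the first.* Then $\alpha\ne0$. Because $f$ is constant on the first regime, $F_1=\alpha^2(1+1/z_1)$, where $z_1=\lambda_1^0/(1-\lambda_1^0)$.

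Suppose the claim fails. Then $\psi$ is finite on $[\lambda_1^0,\lambda_2^0]$ and attains its maximum $1/\omega>0$ over that interval at an interior point $z_*$. The polynomial
$$
P(z)=z\{N(z)-\omega(\alpha+\gamma z)^2\}=-\alpha^2+\alpha^2(1/z_1-\omega)z+\dots-\gamma^2z^4
$$
has a double zero at $z_*$. Matching the constant, linear and quartic coefficients gives
$$
P(z)=(1-z/z_*)^2\big\{-\alpha^2+\alpha^2(1/z_1-\omega-2/z_*)z-\gamma^2z_*^2z^2\big\}.
$$
At $z=z_1$, the term in braces equals $-\alpha^2z_1(\omega+2/z_*)-\gamma^2z_*^2z_1^2<0$. Hence $P(z_1)<0$, that is, $\psi(\lambda_1^0)>1/\omega$. This is a contradiction. □

**• Proof of Theorem 4.**

*Part (i).* The case $\beta=0$ is contained in Theorem 5(i). Otherwise define
$$
\bar w=\beta w_\beta\ \text{ in case (b)},\qquad \bar w=\sup_x\,(2x'\Delta-x'Mx)\in[0,\infty]\ \text{ in case (a)}.
$$
Let $\mathcal L$ be the span of the $\delta_j$, and let $\lambda^*$ not be a change fraction. Then $x'M(\lambda^*)x=0$ if and only if $x'\mu$ is constant on $[0,1]$. So the range of $M(\lambda^*)$ is $\mathcal L$, which contains $\Delta(\lambda^*)$. In case (a), $\bar w=\Delta'M^+\Delta$ is therefore finite and continuous away from the changes, where $M^+$ is the Moore-Penrose inverse.

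Suppose $\bar w(\lambda^*)>0$. Evaluating all matrices at $\lambda^*$, take

- in case (a), $x=M^+\Delta$ and $\sigma^2=0$;
- in case (b), $x=(V+\beta M)^{-1}\Delta$ and $\sigma^2=x'a^{-1}ha^{-1}x/\beta$.

The function $\psi$ built from $f=x'\mu$ satisfies $\psi\le\bar w$ by Cauchy-Schwarz, with equality at $\lambda^*$. Lemma A.3 gives
$$
\bar w(\lambda^*)<\max_j\bar w(\lambda_j^0). \tag{A.9}
$$
This also holds if $\bar w(\lambda^*)=0$. Indeed, $\lambda(1-\lambda)\Delta(\lambda)$ is piecewise linear, vanishes at $0$ and $1$, and is not identically zero, so it is nonzero at some change fraction. Case (b) now follows from Theorem 1(i).

In case (a), $M$ may be singular, and we compare $\beta_Tw_T$ with $\bar w$ directly. For each fixed $x$, Lemma A.1 gives
$$
\beta_Tw_T\ge2x'\Delta-x'Mx+o_P(1). \tag{A.10}
$$
For an upper bound, let $n_i$ be the size of $I_i$. Since $Q$ is constant, $\tilde\mu_i$ is the nonrandom average of $\mu_t$ over $I_i$, and $\hat A_i=(n_i/T)\hat P'Q\hat P+O_P(T^{-1/2})$. With $\Delta_T=\tilde\mu_2-\tilde\mu_1$, (A.1) gives
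$$
\ell_t=d_T(T/n_i)(\mu_t-\tilde\mu_i)+O_P(T^{-1/2}),\qquad 
\hat\Delta=\Delta_T+O_P(d_T^{-1}T^{-1/2}).
$$
Let $M_T\ge0$ be $\tilde M$ computed from the leading term of $\ell_t$. Then $\beta_T\tilde M=\beta_TM_T+O_P(b_T/\sqrt T)$. By (A.2), $\hat V\ge\frac12\underline cI+\beta_TM_T$ with probability tending to one.

Both $\Delta_T$ and the range of $M_T$ lie in the span of the $\delta_{j,T}$, which has the same dimension as $\mathcal L$. Consider a closed subset of $\Lambda_\epsilon$ containing no change fraction. There $M_T\to M$ uniformly, so the range of $M_T$ eventually equals that span, and $M_T^+\to M^+$ uniformly. On this set,
$$
(\beta_Tw_T)^{1/2}\le(\Delta_T'M_T^+\Delta_T)^{1/2}+O_P\big((b_T/T)^{1/2}\big)=\bar w^{1/2}+o_P(1).
$$
Together with (A.9), and (A.10) at the change fractions, this proves consistency.

*Part (ii).* Let the only regressor be an intercept, and let the errors be i.i.d. normal. Let $\mu=1$ on $(0.20,0.25]$, $\mu=-1$ on $(0.75,0.80]$, and $\mu=0$ elsewhere. Then $M>0$ on $\Lambda_\epsilon$, and $\Delta^2/M$ is symmetric about $1/2$ and zero for $\lambda\le0.2$.

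For $\lambda\in(0.2,0.5]$, put $n=\lambda(1-\lambda)$, $J=\int_1\mu$ and $F_i=\int_i\mu^2$. Then $F_1=J\le1/20\le F_2$, so $F_i/J^2\ge20$. Hence
$$
\frac M{\Delta^2}=\frac{F_1(1-\lambda)^2+F_2\lambda^2}{J^2}-\frac1n+3\ \ge\ 9+(1-4n)\Big(10-\frac1n\Big),
$$
with equality for $\lambda\ge1/4$. Since $n>0.16$, the unique maximizer of $\Delta^2/M$ is $1/2$.

For $\beta=\infty$, apply Theorem 1(ii). For $0<\beta<\infty$, $\beta w_\beta\to\Delta^2/M$ uniformly as the error variance tends to zero. Fix a small enough variance and apply Theorem 1(i). ■

**• Proof of Theorem 5.**

*Part (i).* We adapt the convexity argument familiar from least squares (Bai, 1997). As in the previous proof, it suffices to show that $w_0(\lambda^*)<\max_jw_0(\lambda_j^0)$ whenever $\lambda^*$ is interior to a regime and $w_0(\lambda^*)>0$. Let this be regime $j$, and take $x=V^{-1}\Delta$ at $\lambda^*$. Then $\psi=(x'\Delta)^2/x'Vx\le w_0$, with equality at $\lambda^*$.

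Put $s(r)=x'a^{-1}h(r)a^{-1}x$, and let $\sigma^2$ be its value on regime $j$. On this regime, $E_i=\int_i(s-\sigma^2)$ does not depend on $\lambda$. With $\alpha,\gamma,z$ defined from $f=x'\mu$ as in Lemma A.3,
$$
\psi=\frac{(\alpha+\gamma z)^2}{N(z)},\qquad N(z)=E_1+\sigma^2z+E_2z^2 .
$$
In the first regime, $\alpha=E_1=0$, so $\psi=\gamma^2/(E_2+\sigma^2/z)$ increases strictly. The last regime is symmetric.

In an inner regime,
$$
-\sigma^2\lambda_{j-1}^0<E_1\le(\kappa_j-1)\sigma^2\lambda_{j-1}^0,
$$
and the same bounds hold for $E_2$ with $1-\lambda_j^0$ in place of $\lambda_{j-1}^0$. Since $\lambda_{j-1}^0(1-\lambda_j^0)<1/4$ and $\kappa_j<\bar\kappa_j$, we get $4E_1E_2<\sigma^4$. Therefore
$$
(\sqrt N)''=\frac{4E_1E_2-\sigma^4}{4N^{3/2}}<0 .
$$
The function $|\alpha+\gamma z|-\{\psi(\lambda^*)N(z)\}^{1/2}$ is then strictly convex and vanishes at an interior point. It must be positive at an endpoint of the regime, where $\psi>\psi(\lambda^*)$. Theorem 1(i) gives consistency.

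*Part (ii).* Here $\psi=w_0$. On the middle regime, $N(z)=(1,z)\,\Omega\,(1,z)'$ with
$$
\Omega=\begin{pmatrix}E_1&\sigma^2/2\\ \sigma^2/2&E_2\end{pmatrix}.
$$
This matrix is positive definite because $\kappa>\bar\kappa_2$. We have $\alpha=-\lambda_1^0\delta_1$ and $\gamma=-(1-\lambda_2^0)\delta_2$, up to the common factor $x$. Choose $\delta_1,\delta_2$ so that $(\alpha,\gamma)'$ is proportional to $\Omega(1,z_*)'$, where $z_*=\lambda^*/(1-\lambda^*)$. Both are nonzero. By Cauchy-Schwarz, $\psi$ is uniquely maximized over the middle regime at $\lambda^*$. On each outer regime, it increases towards the adjacent change. Hence $\hat\lambda^W\overset{p}{\to}\lambda^*$.

In example (5.1), taking $x=1$ gives $\alpha=\gamma$, $E_1=E_2=D^2/3$ and $\sigma^2=1-\rho^2$. Thus $z_*=1$, and $\Omega>0$ if and only if $D^2>\frac32(1-\rho^2)$. ■

**• Proof of Corollary 3.** Splitting at $\lambda$ reduces the second-stage sum of squared residuals by $Td_T^2\,\hat\Delta'(\hat A_1^{-1}+\hat A_2^{-1})^{-1}\hat\Delta$. By Lemma A.1, this reduction divided by $Td_T^2$ converges uniformly to $w_0$ computed with $h=a$.

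If $m=1$, (A.4) becomes $G(\lambda)=AA_1(\lambda)^{-1}A-A$. This is strictly decreasing in $\lambda$, so Lemma A.2(i) applies, and time reversal handles $\lambda>\lambda^0$. If $a$ is constant, the proof of Theorem 5(i) applies with $\kappa_j=1$. ■
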